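# SAMPLING PIECEWISE POLYNOMIAL SIGNALS WITH ARBITRARY ALGEBRAIC EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shukla and Dragotti showed that a polynomial on a convex polygon can be recovered from samples taken with a kernel that reproduces polynomials. We consider the class of all compactly supported signals on $\mathbb R^n$ that are polynomial of degree at most $R$ on each region cut out by an unknown hypersurface of degree at most $d$. The hypersurface may have any singularities, and the pieces are unrelated to one another.

We prove that exact samples determine the signal within this class whenever the kernel reproduces polynomials up to degree $2(n+R)d$. For $d\ge4$, this degree is optimal up to an absolute constant, simultaneously in $n$, $R$ and $d$. At the larger degree $4(n+R+1)(R+2)d$, an annihilating filter algorithm reconstructs every signal in the class. We also prove a uniqueness result for Fourier samples of periodic piecewise polynomials with trigonometric edges. The proofs rest on a formula that expresses linking numbers in complex space through moments of low order.

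***Index Terms***— Signal sampling, Finite rate of innovation, Moments, Piecewise polynomials, Annihilating filters, Algebraic hypersurfaces, Radon transforms.

## 1. INTRODUCTION

The theory of signals with finite rate of innovation (FRI) aims to recover a signal from about as many samples as it has parameters. In one dimension, this is achieved for arbitrary piecewise polynomials [17]. It can be done with compactly supported kernels that reproduce polynomials, since their samples give the moments of the signal [3].

In higher dimensions, the available results depend on the shape of the edges. Using the connection between moments and Radon projections [9], Shukla and Dragotti [14] sample a polynomial of degree $R$ on a convex polygon with $d$ sides, with a kernel of degree $(2d-1)(R+2)-1$. Convex polytopes are treated in [14, 6]. For the indicator function of a set with algebraic boundary of degree $d$, Lasserre and Putinar [7] obtain the boundary from moments of order $3d$, and related binary shapes are sampled in [4]. Ongie and Jacob [11] recover planar piecewise constant images from Fourier samples when the region boundaries are disjoint trigonometric curves. They derive annihilation relations for piecewise polynomials in [12]. Piecewise algebraic functions of one variable are treated in [13].

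These arguments use corner points, positivity, or a count of sign changes. None of these is directly available for a general piecewise polynomial, whose edges may be curved and whose jumps have arbitrary signs. The related theory of period integrals gives low degree bounds for hyperplane arrangements [16] and for plane curves that are nondegenerate at infinity [5]. Algebraic edges in general are of neither kind.

In this paper, we remove all restrictions on the algebraic edges other than their degree $d$, and we determine the order of kernel degree that is needed. For compactly supported signals with pieces of degree at most $R$, degree $2(n+R)d$ suffices for uniqueness from exact samples. For $d\ge4$, degree less than $(n+R)d/40$ does not. In the plane, our bound exceeds that of [14] by only $R+3$. It covers non-convex regions, holes, junctions, cusps and tangencies, with a different polynomial on each region. For the indicator functions treated in [7], the order $3d$ is smaller than ours when $n\ge2$, but our lower bound shows that multilevel signals admit no bound independent of the dimension.

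Section 2 constructs a polynomial test form of low degree that detects a given real chain. Section 3 derives the sampling theorem, its optimality, the reconstruction algorithm and the periodic version. Section 4 concludes.

## 2. LINKING APPROACH

### 2.1. Chains and duality

Degrees are total degrees. On $\mathbb C^N$ we write $x\cdot y=\sum x_jy_j$, without conjugation, and $\langle y\rangle=(1+|y|^2)^{1/2}$. A *chain* is a finite real combination of $C^1$ singular simplices, and homology has real coefficients. Such chains satisfy Stokes' formula and compute the homology of pairs of manifolds. We use two further facts.

**(F1)** A compact semialgebraic set has a semialgebraic triangulation with $C^1$ simplices, compatible with any finite family of semialgebraic subsets [2, 10].

**(F2)** Let $\mathbb S=\mathbb C^N\cup\{\infty\}$. Let $Y_1\subset Y_0$ be closed semialgebraic subsets of $\mathbb C^N$, and put $T_i=\mathbb C^N\setminus Y_i$. For every nonzero $\gamma\in H_p(T_1,T_0)$ there is a class
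$$\Gamma\in H_{2N-p}(Y_0\cup\{\infty\},\,Y_1\cup\{\infty\})$$
such that $(x,y)\mapsto y-x$ sends $\gamma\times\Gamma$ to a nonzero element of $H_{2N}(\mathbb S,\mathbb S\setminus\{0\})$.

Fact (F2) is the duality theorem [15, Theorem 6.2.17] in the sphere $\mathbb S$. Indeed, the isomorphism of that theorem is the slant product with the orientation class of the diagonal, and the homeomorphism $(x,y)\mapsto(x,y-x)$ of $\mathbb C^N\times\mathbb S$ carries the diagonal to $\mathbb C^N\times\{0\}$.

### 2.2. A test form of low degree

Let $\gamma$ be a $p$-chain in $\mathbb R^N$. Let $w$ be a real polynomial and $u=(u_1,\dots,u_l)$ a vector of polynomials. Fix $\varepsilon,\delta>0$ and integers $M\ge0$ and $E\ge1$ with
$$E\ge\deg w+\deg u+M,$$
where the zero polynomial is given degree $0$. Put
$$\mathcal O=\{y\in\mathbb C^N:\ |w(y)|>\varepsilon/2,\ \ |u(y)|<\delta\langle y\rangle^{-M}\}.$$
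We make three assumptions.

- **(H1)** $u$ vanishes on $\gamma$, and $w$ vanishes on $\partial\gamma$.
- **(H2)** There is a holomorphic map $\pi$ from $\mathcal O$ into a locally closed complex submanifold of $\mathbb C^N$ of dimension $p$. It fixes the points of $\mathcal O$ where $u=0$, and $|w\circ\pi-w|\le\varepsilon$.
- **(H3)** Some continuous $p$-form on $\mathbb R^N$ supported in $\{|w|>2\varepsilon\}$ has nonzero integral over $\gamma$.

Our goal is a polynomial form, of degree linear in $E$, with nonzero integral over $\gamma$. We find a complex cycle linked with $\gamma$, and then write the linking number as an integral whose kernel is polynomial along $\gamma$. The kernel is of Cauchy–Fantappiè–Leray type [8], with a weight in the manner of Berndtsson and Andersson [1]. The main point is that it stays bounded as the linked cycle runs to infinity.

Put $T_0=\{|w|<\varepsilon\}$ and $T_1=T_0\cup\mathcal O$. Their complements are
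$$Y_0=\{|w|\ge\varepsilon\},\qquad Y_1=Y_0\cap\{|u(y)|\ge\delta\langle y\rangle^{-M}\}.$$
By (H1), $\gamma$ lies in $T_1$ and $\partial\gamma$ lies in $T_0$.

**(a) The class of $\gamma$ in $H_p(T_1,T_0)$ is nonzero.** Suppose that it is zero. After subdivision, write $\gamma=\gamma_0+\gamma_1$ with $\gamma_0$ in $T_0$ and $\gamma_1$ in $\mathcal O$. By excision,
$$\gamma_1=\partial\sigma+\gamma_2,$$
with $\sigma$ in $\mathcal O$ and $\gamma_2$ in $\mathcal O\cap T_0$.

Let $h$ be a polynomial, let $I$ be a set of $p$ indices, and put $\theta_s=w^sh\,dx_I$. A holomorphic $p$-form on a $p$-dimensional complex manifold is closed, so $\pi^*\theta_s$ is closed. Since $\pi$ fixes $\gamma_1$,
$$\int_\gamma\theta_s=\int_{\gamma_0}\theta_s+\int_{\gamma_2}\pi^*\theta_s=O\big((2\varepsilon)^s\big)\qquad(s\to\infty).\tag{1}$$

Let $\nu_I$ be the compactly supported measure on $\mathbb R^N$ defined by $\int h\,d\nu_I=\int_\gamma h\,dx_I$. The numbers in (1) are the moments of the measure $w_*(h\nu_I)$ on the real line. The Cauchy transform of this measure therefore extends holomorphically to $\{|\lambda|>2\varepsilon\}$. By Stieltjes inversion, the measure is supported in $[-2\varepsilon,2\varepsilon]$.

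Thus $\int\eta(w)h\,d\nu_I=0$ for every polynomial $h$ and every continuous $\eta$ supported outside that interval. By the Weierstrass approximation theorem, every $\nu_I$ vanishes on $\{|w|>2\varepsilon\}$. This contradicts (H3).

**(b) A bounded family of polynomials.** For $y\in\mathbb C^N$, put $b=1/\langle y\rangle$ and $a=y/\langle y\rangle$. The pair $(a,b)$ lies on the compact hemisphere $|a|^2+b^2=1$, $b\ge0$. For any point of this hemisphere, define
$$v(x)=a-bx,\qquad\tau(x)=b+\bar a\cdot x,\qquad t(x)=b\,\tau(x).$$
Then
$$\bar a\cdot v=1-t.\tag{2}$$
When $(a,b)$ comes from $y$, we have $t(y)=1$, and the coefficients of $t$ have modulus at most $\langle y\rangle^{-1}$.

Let $\chi(y)=\min\{1,\,|u(y)|\langle y\rangle^M/\delta\}^2$. For $y\in Y_0$, define
$$G_y(x)=\frac{w(x)}{w(y)}\left(1-\chi(y)+\chi(y)\,t(x)^M\,\frac{\overline{u(y)}\cdot u(x)}{|u(y)|^2}\right),\tag{3}$$
where the last term is $0$ if $u(y)=0$. This polynomial has degree at most $E$ and satisfies $G_y(y)=1$. Its coefficients are continuous semialgebraic functions of $y$. They are bounded on $Y_0$, because $|w(y)|\ge\varepsilon$ and $\chi/|u|\le\langle y\rangle^M/\delta$.

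Every $G_y$ is a multiple of $w$, so it vanishes on $\partial\gamma$. For $y\in Y_1$ we have $\chi(y)=1$, so $G_y$ vanishes on all of $\gamma$.

**(c) A division identity valid at infinity.** Consider triples $m=(a,b,G)$, where $(a,b)$ is on the hemisphere, $\deg G\le E$, and either $b=0$ or $G(a/b)=1$. Let $P$ be the homogenization of $1-G$ in degree $E$, so that $P(1,x)=1-G(x)$. Put $A=(b,a)$. In both cases, $bP(A)=0$.

Set $W=(1,x)-\tau A$. By (2),
$$bW=\big(b\,\bar a\cdot v,\ (\bar a\cdot v)a-v\big)=\Lambda v,$$
where $\Lambda$ is an $(N+1)\times N$ matrix with entries polynomial in $a,\bar a,b$. Moreover,
$$1-G(x)-\tau^EP(A)=W\cdot U,\qquad U=\int_0^1\nabla P(\tau A+sW)\,ds.$$
Multiplication by $b$ gives $b(1-G)=v\cdot\Lambda^{\mathsf T}U$. Hence the vector $\xi=\bar a+\tau\Lambda^{\mathsf T}U$ satisfies
$$1-\xi\cdot v=t\,G.\tag{4}$$

The map $\Phi(x,m)=(\xi,v)\in\mathbb C^{2N}$ is polynomial in $x$ and in the real coordinates of $m$. As polynomials in $x$, the entries of $\xi$ have degree at most $E$, and those of $v$ have degree at most $1$.

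**(d) The linked cycle.** Let $K_0$ be the closure of the set of triples $(a,b,G_y)$ with $y\in Y_0$. By step (b), it is compact and semialgebraic. Its part with $b>0$ is a copy of $Y_0$, and (4) holds on all of it. Let $K_1\subset K_0$ consist of the points over $Y_1$ and the points with $b=0$.

The map $m\mapsto a/b\in\mathbb S$ sends $(K_0,K_1)$ to $(Y_0\cup\{\infty\},Y_1\cup\{\infty\})$. It restricts to a homeomorphism from $K_0\setminus K_1$ onto $Y_0\setminus Y_1$. Both pairs are compact and triangulable, so it induces an isomorphism in homology.

By step (a), (F1) and (F2), there is a $(2N-p)$-chain $\Sigma$ in $K_0$, with boundary in $K_1$, such that the map $v/b=a/b-x$ sends $\gamma\times\Sigma$ to a nonzero class in $H_{2N}(\mathbb S,\mathbb S\setminus\{0\})$.

The maps $v/(b+s(1-b))$, $0\le s\le1$, form a homotopy with values in $\mathbb S$. It is continuous because $v=a\ne0$ when $b=0$, and all of these maps have the same zeros. Therefore $v$ sends $\gamma\times\Sigma$ to a nonzero class in $H_{2N}(\mathbb C^N,\mathbb C^N\setminus\{0\})$.

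**(e) The linking integral.** Let $Q=\{\xi\cdot v=1\}\subset\mathbb C^{2N}$. The product $tG$ vanishes on $\partial\gamma\times\Sigma$ and on $\gamma\times\partial\Sigma$, by step (b) and because $t=0$ when $b=0$. By (4), $\Phi(\gamma\times\Sigma)$ is a relative cycle of $(\mathbb C^{2N},Q)$. By step (d), its class is nonzero.

The projection to $v$ makes $Q$ an affine bundle over $\mathbb C^N\setminus\{0\}$. Hence $H_{2N}(\mathbb C^{2N},Q)$ is one-dimensional, generated by the ball $\{\xi=\bar v,\ |v|\le1\}$. For an integer $r\ge0$, put
$$\omega=(1-\xi\cdot v)^r\,d\xi_1\wedge\dots\wedge d\xi_N\wedge dv_1\wedge\dots\wedge dv_N .$$
This holomorphic form has top degree, so it is closed and restricts to zero on the complex hypersurface $Q$. Its integral over the ball is a nonzero multiple of $\int_{|v|\le1}(1-|v|^2)^r$. Consequently,
$$\int_{\gamma\times\Sigma}\Phi^*\omega\ne0.\tag{5}$$

Now integrate out the variable $m$, and set $\beta=\int_\Sigma\Phi^*\omega$. This is a holomorphic $p$-form in $x$ with polynomial coefficients, and $\int_\gamma\beta\ne0$ by (5).

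On $\Sigma$, the scalar factor of $\Phi^*\omega$ is $(tG)^r$. It has degree at most $r(E+1)$ and is divisible by $w^r$. The $2N$ differentials contribute degree at most $NE+N-p$, since $p$ of the differentiations are in $x$.

Finally, Stokes' formula gives $d\beta=\pm\int_{\partial\Sigma}\Phi^*\omega$. If $u$ is a single polynomial, then $tG$ is a multiple of $u$ at every point of $K_1$, so $u^r$ divides $d\beta$. We have proved the following.

**Proposition 1.** *Assume (H1)–(H3). For every integer $r\ge0$, there is a $p$-form $\beta$ with complex polynomial coefficients of degree at most $(N+r)(E+1)-p$ such that $\int_\gamma\beta\ne0$ and $w^r$ divides $\beta$. If $u$ is a single polynomial, then also $u^r$ divides $d\beta$.*

### 2.3. Example: piecewise constant signals

Let $g$ be a nonzero real polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge1$. The *cells* of $g$ are the connected components of $\mathbb R^n\setminus\{g=0\}$. There are finitely many of them [2].

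Let $c\ne0$ be constant on each cell and zero on the unbounded cells. By (F1), there is an $n$-chain $[c]$, with boundary in $\{g=0\}$, such that $\int_{[c]}\psi\,dx=\int c\psi\,dx$ for all continuous $\psi$.

Take $N=p=n$, $\gamma=[c]$, $w=g$, $u=0$, $M=0$, $\delta=1$ and $E=d$. Then (H1) holds, (H2) holds with $\pi$ the identity, and (H3) holds for small $\varepsilon$. For every $r\ge0$, Proposition 1 gives a polynomial $\psi$ with
$$\int c\,\psi\,dx\ne0,\qquad g^r\mid\psi,\qquad\deg\psi\le(n+r)d+r.\tag{6}$$

## 3. SAMPLING OF SIGNALS WITH ALGEBRAIC EDGES

### 3.1. Sampling setup and kernel

Let $V_R(g)$ be the space of real signals that equal a polynomial of degree at most $R$ on each bounded cell of $g$ and vanish on the unbounded cells. Signals that agree almost everywhere are identified. Our signal class is
$$\mathcal F(d,R)=\bigcup_{g\ne0,\ \deg g\le d}V_R(g).$$
Both $g$ and the pieces are unknown. For instance, the class contains every piecewise polynomial of degree at most $R$ on a bounded polyhedral mesh whose facets lie in $d$ hyperplanes.

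With the sampling interval normalized to $1$, the samples of $f$ are
$$S_j=\int f(x)\,\varphi(x-j)\,dx,\qquad j\in\mathbb Z^n .$$
The kernel $\varphi$ is integrable and compactly supported. It *reproduces polynomials up to degree $L$* if there are coefficients $C_j^\alpha$ with $\sum_jC_j^\alpha\varphi(x-j)=x^\alpha$ for $|\alpha|\le L$. As in [3, 14], the samples then give the moments
$$\mu_\alpha=\int f(x)\,x^\alpha\,dx=\sum_jC_j^\alpha S_j,\qquad|\alpha|\le L.\tag{7}$$

We will use the following integration by parts. If $\Omega$ is a bounded cell of $g$, and $h,\psi$ are polynomials with $g^{|\alpha|}\mid\psi$, then
$$\int_\Omega h\,\partial^\alpha\psi\,dx=(-1)^{|\alpha|}\int_\Omega\psi\,\partial^\alpha h\,dx.\tag{8}$$
Indeed, a line parallel to an axis meets $\Omega$ in finitely many intervals with endpoints in $\{g=0\}$. All derivatives of $\psi$ of order less than $|\alpha|$ vanish at these endpoints.

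### 3.2. Piecewise polynomials

Let $f\in V_R(g)$ be nonzero, with $\deg g\le d$, and let $r\le R$ be the largest degree of its pieces. There is a multi-index $\alpha$ with $|\alpha|=r$ such that applying $\partial^\alpha$ on each cell gives a nonzero piecewise constant signal $c$. Choose $\psi$ as in (6). By (8),
$$\int f\,\partial^\alpha\psi\,dx=(-1)^r\int c\,\psi\,dx\ne0,\qquad\deg\partial^\alpha\psi\le(n+r)d .$$
So $f$ has a nonzero moment of order at most $(n+R)d$.

If $f_1\in V_R(g_1)$ and $f_2\in V_R(g_2)$, then $f_1-f_2\in V_R(g_1g_2)$. The difference of two signals in $\mathcal F(d,R)$ therefore lies in $\mathcal F(2d,R)$. Together with (7), this proves our main result.

**Proposition 2 (sampling theorem).** *Let $n,d\ge1$ and $R\ge0$. Every nonzero signal in $\mathcal F(d,R)$ has a nonzero moment of order at most $(n+R)d$. If the kernel reproduces polynomials up to degree*
$$L=2(n+R)d,$$
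*then two signals in $\mathcal F(d,R)$ with the same samples are equal.*

The result also has a tomographic form. The $s$-th moment of the Radon projection along a unit vector $\theta$ is $\int f(x)(\theta\cdot x)^s\,dx$ [9]. This is a homogeneous polynomial in $\theta$ whose coefficients give the moments of order $s$. For $s\le L$, it is determined by its values in the directions $(1,j_2,\dots,j_n)$, where the $j_i$ are integers between $0$ and $L$. These $(L+1)^{n-1}$ projections therefore distinguish all signals in $\mathcal F(d,R)$. In the plane, any $L+1$ pairwise nonparallel directions do so.

### 3.3. Optimality

Let $d\ge4$ and $k=\lfloor d/2\rfloor$, and consider
$$g(x)=\sum_{i=1}^n\prod_{j=1}^k\Big(x_i-\frac j{k+1}\Big)^2-\eta .$$
For small $\eta>0$, the $k^n$ grid points lie in distinct bounded cells inside the unit cube. Hence $\mathcal F(d,R)$ contains a linear space of signals supported in that cube, of dimension $k^n\binom{R+n}n$. No smaller number of linear measurements can determine these signals.

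If the moments up to order $L$ determine them, it follows that
$$\binom{L+n}n\ge k^n\binom{R+n}n .\tag{9}$$
We draw two consequences from (9).

First, $(L+i)/(R+i)\ge k$ for some $1\le i\le n$, so $L\ge kR$.

Second, with $z=(k-1)/2$, the binomial theorem gives
$$k^n\le\binom{L+n}n\le(1+z)^n(1+1/z)^L\le\Big(\frac{k+1}2\Big)^ne^{L/z}.$$
Since $k\ge2$, we obtain $L\ge zn\ln(4/3)\ge(k-1)n/7$. The two bounds together give
$$L\ge\frac{(k-1)(n+R)}8\ge\frac{(n+R)d}{40}.$$

To express this in terms of kernels, let $\ell_j$ be the Lagrange basis of degree $L$ for the nodes $j\in\mathbb N^n$, $|j|\le L$. Define $\varphi(x-j)=\ell_j(x)$ for $x\in[0,1)^n$, and $\varphi=0$ elsewhere. Lagrange interpolation shows that $\sum_{j\in\mathbb Z^n}h(j)\varphi(x-j)=h(x)$ whenever $\deg h\le L$. For a signal in the unit cube, only $\binom{L+n}n$ samples can be nonzero, and they are equivalent to the moments up to order $L$.

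Finally, for $L=2(n+R)d$ we have $L+n\le5.5\,k(n+R)$, and so
$$\binom{L+n}n\le\Big(\frac{e(L+n)}n\Big)^n\le15^nk^n\binom{R+n}n .$$
These estimates establish the next statement.

**Proposition 3 (optimality).** *Let $d\ge4$. Let $L^\ast$ be the least degree such that every kernel reproducing polynomials up to that degree distinguishes all signals in $\mathcal F(d,R)$. Then*
$$\frac{(n+R)d}{40}\le L^\ast\le2(n+R)d .$$
*For signals of the class supported in the unit cube, there is a kernel that distinguishes them with at most $15^n$ times the number of measurements needed by any fixed linear scheme.*

In each fixed dimension, these signals are thus sampled at their rate of innovation, up to a constant factor.

### 3.4. Annihilating filter reconstruction

Let $f\in V_R(g)$ with $\deg g\le d$. We may assume that $g$ is squarefree. Call $x_0\in\mathbb R^n$ an *edge point* if $g(x_0)=0$, $\nabla g(x_0)\ne0$, and the pieces of $f$ on the two sides of the hypersurface at $x_0$ are different polynomials. Let $g_f$ be the product of the irreducible real factors of $g$ that vanish at some edge point.

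The set $\{g=0,\ \nabla g=0\}$ has dimension at most $n-2$, so removing it does not disconnect a cell of $g_f$. On the rest of that cell, $f$ is locally a single polynomial. Hence $f\in V_R(g_f)$.

Each irreducible factor of $g_f$ vanishes on an $(n-1)$-dimensional patch of edge points. Since coprime polynomials have a common zero set of dimension at most $n-2$, every polynomial that vanishes at all edge points is a multiple of $g_f$.

From now on, put $k=(R+1)d$ and $D=3(n+R+1)(R+2)d+R$. Consider the following linear equations for a real polynomial $q$ of degree at most $k$:
$$\int f\,\partial^\alpha(qh)\,dx=0\qquad\text{for all }|\alpha|=R+1\text{ and }\deg h\le D.\tag{10}$$
They are the moment version of the annihilation relations in [12]. Their coefficients are moments of $f$ of order at most
$$k+D-R-1\le4(n+R+1)(R+2)d.$$
By (8), $g_f^{R+1}$ is a solution. We now show that every solution vanishes at every edge point.

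Suppose instead that $q$ solves (10) and $q(x_0)\ne0$ at an edge point $x_0$. Renumber the coordinates so that $\partial_1g(x_0)\ne0$. Choose $z\in\mathbb R^n$ at which the two polynomials adjacent to $x_0$ take different values. Let $c$ be the piecewise constant signal whose value on each cell of $g$ is the value at $z$ of the corresponding piece of $f$. We apply Proposition 1 with $N=n$, $p=n-1$ and
$$\gamma=\partial[c],\quad w=q\,\partial_1g,\quad u=g,\quad M=2k+d,\quad\varepsilon=|w(x_0)|/3.$$
We may take $E=3(k+d)-1$, so that $E+1=3(R+2)d$.

**(a) The hypotheses.** Condition (H1) holds because $\gamma$ is a cycle in $\{g=0\}$. The signal $c$ jumps at $x_0$ across a hypersurface transversal to the first coordinate vector $\mathbf e_1$. Hence some smooth $\eta$ supported near $x_0$ satisfies
$$\int_\gamma\eta\,dx_2\wedge\dots\wedge dx_n=\int c\,\partial_1\eta\,dx\ne0.$$
This is (H3).

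For (H2), the constants $c_1,c_2,C>0$ below do not depend on $y$ or $\delta$. If $y\in\mathcal O$, then $|w(y)|>\varepsilon/2$ gives
$$|\partial_1g(y)|\ge c_1\langle y\rangle^{-k}.$$
Also, $|\partial_1^2g(y+\lambda\mathbf e_1)|\le C\langle y\rangle^d$ for $|\lambda|\le1$. For a suitable $c_2\le1$, the map
$$\lambda\mapsto\lambda-\frac{g(y+\lambda\mathbf e_1)}{\partial_1g(y)}$$
therefore has Lipschitz constant at most $1/2$ on the disc $|\lambda|\le c_2\langle y\rangle^{-k-d}$. It moves $0$ by at most $(\delta/c_1)\langle y\rangle^{-k-d}$.

For $\delta\le c_1c_2/4$, this map has a unique fixed point $\lambda(y)$ in the disc, and
$$|\lambda(y)|\le(2\delta/c_1)\langle y\rangle^{-k-d}.$$
By uniqueness and the implicit function theorem, $\pi(y)=y+\lambda(y)\mathbf e_1$ is holomorphic. It takes values in the complex manifold $\{g=0,\ \partial_1g\ne0\}$ and fixes the zeros of $g$ in $\mathcal O$.

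Finally, $|\partial_1w(y+\lambda\mathbf e_1)|\le C\langle y\rangle^{k+d}$ on the disc. Thus $|w\circ\pi-w|\le2C\delta/c_1$, and (H2) holds for small $\delta$.

**(b) The test function.** Take $r=R+1$ in Proposition 1, and write $d\beta=\psi\,dx$. Since $q$ divides $\beta$, there are polynomials $\beta_j$ of degree at most $D-R$ such that
$$\psi=\sum_{j=1}^n\partial_j(q\beta_j),\qquad g^{R+1}\mid\psi,\qquad\int c\,\psi\,dx=\int_\gamma\beta\ne0.\tag{11}$$

**(c) The contradiction.** On each cell, Taylor's formula gives
$$c=\sum_{|\alpha|\le R}\frac{(z-x)^\alpha}{\alpha!}\,\partial^\alpha f.$$
By (8), it follows that
$$\int c\,\psi\,dx=\int f\,\mathcal T\psi\,dx,\qquad\text{where}\quad\mathcal T\psi=\sum_{|\alpha|\le R}\frac{\partial^\alpha\big((x-z)^\alpha\psi\big)}{\alpha!}.$$
For any polynomial $h$, we have
$$(x-z)^\alpha\partial_jh=\partial_j\big((x-z)^\alpha h\big)-\alpha_j(x-z)^{\alpha-\mathbf e_j}h.$$
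The sum defining $\mathcal T\partial_jh$ therefore telescopes to
$$\mathcal T\partial_jh=\sum_{|\alpha|=R}\frac{\partial^{\alpha+\mathbf e_j}\big((x-z)^\alpha h\big)}{\alpha!}.$$
Taking $h=q\beta_j$, we see that $\int c\psi\,dx$ is a linear combination of left-hand sides of (10). So it is zero, contrary to (11).

Every solution of (10) is therefore a multiple of $g_f$. Since $g_f^{R+1}$ is a solution, the greatest common divisor of all solutions has squarefree part $g_f$. Once $g_f$ is known, Proposition 2 shows that the moments up to order $(n+R)d$ determine $f$ in the linear space $V_R(g_f)$. This proves the following.

**Proposition 4 (reconstruction).** *Suppose that the kernel reproduces polynomials up to degree $4(n+R+1)(R+2)d$. Then, with exact samples and exact computation, the algorithm below recovers every $f\in\mathcal F(d,R)$.*

**Algorithm:**

1. Compute the moments from the samples by (7).
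2. Compute a basis for the solutions of the linear system (10).
3. Take the squarefree part of the greatest common divisor of this basis. Up to a scalar, it is $g_f$.
4. Find the bounded cells $\Omega$ of $g_f$.
5. Solve the linear system
$$\sum_\Omega\int_\Omega f_\Omega(x)\,x^\alpha\,dx=\mu_\alpha,\qquad|\alpha|\le(n+R)d,$$
for the polynomials $f_\Omega$ of degree at most $R$. Its unique solution gives the pieces of $f$.

### 3.5. Periodic extension

Now let $g\ne0$ be a real trigonometric polynomial in $\theta\in\mathbb R^n$ of degree at most $d$, meaning that its frequencies satisfy $|j_1|+\dots+|j_n|\le d$. Let $f\ne0$ be real, $2\pi$-periodic in each variable, and polynomial of degree at most $R$ on each component of $\{g\ne0\}$. As in Section 3.2, some cellwise derivative $c=\partial^\alpha f$, with $|\alpha|=r\le R$, is nonzero and piecewise constant.

Embed the torus in $\mathbb R^{2n}$ by $(x_i,x_i')=(\cos\theta_i,\sin\theta_i)$. Then $g$ is the restriction of a real polynomial $w$ of degree at most $d$. By (F1), $c$ defines an $n$-chain $\gamma$ on the torus with boundary in $\{w=0\}$. Take
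$$N=2n,\quad p=n,\quad u_i=x_i^2+x_i'^2-1,\quad M=d,\quad E=2d+2.$$
Condition (H1) holds, and (H3) holds for small $\varepsilon$.

For $\delta\le1/2$, let $\pi$ multiply the $i$-th pair of coordinates by $(1+u_i)^{-1/2}$. This is a holomorphic map from $\mathcal O$ into the $n$-dimensional complex manifold $\{u=0\}$, and it fixes the points where $u=0$. The multipliers are $1+O(\delta\langle y\rangle^{-d})$, so $|w\circ\pi-w|=O(\delta)$ uniformly. Thus (H2) holds for small $\delta$.

The form given by Proposition 1 restricts to $\psi\,d\theta$ on the torus. Here $\psi$ is a trigonometric polynomial of degree at most $(2n+r)(2d+3)$, divisible by $g^r$. Integrating by parts over the torus, as in (8), gives
$$\int f\,\partial^\alpha\psi\,d\theta=(-1)^r\int c\,\psi\,d\theta\ne0.$$
Applying this to the difference of two signals replaces $d$ by $2d$, and yields our last result.

**Proposition 5.** *Consider the real $2\pi$-periodic signals on $\mathbb R^n$ that are piecewise polynomial of degree at most $R$ off the zero set of some nonzero real trigonometric polynomial of degree at most $d$. Within this class, a signal is determined by its Fourier coefficients with*
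$$|j_1|+\dots+|j_n|\le(2n+R)(4d+3).$$

## 4. CONCLUSION

We have shown that compactly supported piecewise polynomials of degree at most $R$, with arbitrary algebraic edges of degree at most $d$, are distinguished by any kernel that reproduces polynomials up to degree $2(n+R)d$. For $d\ge4$, this is optimal up to an absolute constant.

For fixed $R$, the annihilating filter algorithm works at the same order in $n$ and $d$. Our bound for the algorithm has an extra factor of order $R+2$, and we do not know whether it can be removed. All results concern exact data, and stability under noise is not addressed.
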